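# Joint File Placement and Delivery with Finite File Lifetime: An Iterated-Logarithm Law and a Tight Competitive Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the downlink resource needed to serve popular files when cache nodes are filled over the same channel as the users. Requests are Poisson within a finite lifetime, shadowing is i.i.d. over transmission stages, and cache space and cache-to-user links are free. Earlier schedulers for this network let a cache keep only what it decodes from a single transmission. We optimize over all channel codes, in the limit of long files.

First, suppose that the shadowing is independent across caches and has deep fades (e.g., log-normal), and that the demand is spread over the caches up to the cell edge. We determine the minimum cost per file within an additive constant. Beyond the cost of uncovered users, it is $c^*(\log^*m-\log^*\nu)^+$. Here $\log^*$ is the iterated logarithm, $c^*$ is the ergodic cost of one copy at the cell edge, and $\nu$ is the number of stages per request. The scale $m$ is the least of the number of caches, the mean number of requests and the inverse fraction of uncovered users. For $\nu=1$, every policy of the earlier kind pays $\Omega(\log m)$ instead.

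Second, let the shadowing be arbitrarily correlated across caches. Given the demand statistics and samples of the shadowing, a polynomial-time causal policy is within a factor $O(\log^*T)$ of the best code that knows all future cache gains, where $T$ is the mean number of stages. No causal scheme has a better worst-case order.

## I. Introduction

A cache node without a wired backhaul has to receive its files from the base station (BS) over the downlink. If the files are popular only briefly, their placement competes with their delivery. In this paper, we ask how much transmission resource the two tasks need together, and whether a low-complexity scheduler can approach that amount.

### A. Related Works

Lv, Huang and Wang [1] formulated the problem as a Markov decision process whose state space is exponential in the number of caches. They approximated its value function linearly and bounded the error in terms of the instance. Limited cache space was added in [2]. In both works a cache either decodes a segment in one transmission or keeps nothing, which we call *decode-or-discard*. The analysis in [1] gives neither an approximation ratio nor the growth of the optimal cost.

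A receiver can instead accumulate mutual information over transmissions [3]. The throughput and delay of multicast with such receivers were studied in [4], [5], where the receivers do not have individual random request times. Coding is also known to make static cache placement convex [6], when the placement itself is free.

General methods for multistage stochastic programs need a fixed number of stages [7], or allow an additive error proportional to that number [8], [9]. Such an error can far exceed the optimum here. Comparisons with a noncausal optimum are called prophet inequalities. For cost minimization, no distribution-free ratio exists even for one item [10], which has motivated relaxations such as [11]. Logarithmic ratios are known for set cover with random elements and permanently available sets [12]. In our problem the sets of reachable caches are themselves random, and each is available for one stage.

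Besides information accumulation, we borrow two ideas. One is to insert the current observation into a simulated instance and follow the optimal solution of that instance, as in [13]. The other is to use rounds whose sizes grow as a tower, as in parallel load balancing [14].

### B. Our Contributions

We keep the network and the cost function of [1], and allow arbitrary codes. The results are as follows.

- For independent shadowing, under assumptions (A1)–(A3) of Section IV, we determine the minimum cost within an additive constant (Theorem 1). The converse permits knowledge of future cache gains, and joint coding of equally popular files with a common lifetime. A rateless schedule attains the bound. Decode-or-discard policies have logarithmic excess cost or worse (Proposition 1).
- For any joint distribution of the cache gains, we give a polynomial-time policy whose cost is $O(\log^*T)$ times the noncausal optimum (Theorem 2). It uses the demand statistics and samples of the gains, and no value function.
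- We construct networks in which every causal scheme costs $\Omega(\log^*T)$ times the noncausal optimum (Theorem 3). The optimal worst-case ratio is therefore $\Theta(\log^*T)$.

The constants are not optimized, and may dominate the $\log^*$ terms at practical network sizes.

## II. System Model

This section describes the requests and the downlink channel. Throughout, $a_0=1$, $a_{k+1}=2^{a_k}$, and $\log^*x=\min\{k:a_k\ge x\}$.

### A. Network Model

A cell has one BS and $n$ cache nodes. Cache $i$ serves region $i$, the regions are disjoint, and region $0$ has no cache. As in [1], cache space is unlimited and the link from a cache to its users is free.

There are $F$ independent files of equal size and popularity, with a common lifetime. Transmission opportunities, called *stages*, arrive as a Poisson process. Their number $S$ within the lifetime has mean $\nu\mu$, where $\mu\ge1$ and $\nu\ge F$. We write $T=\lfloor\nu\mu\rfloor$.

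A stage carries at most one request, which must be served in that stage. It carries a request for file $f$ from region $i$ with probability $\pi_i/\nu$, where $\sum_{i=0}^n\pi_i=1$. Thus each file has a Poisson number of requests with mean $\mu$. Stages without a request are opportunities for proactive multicast.

### B. Downlink Physical Layer Model

In stage $t$, the caches have large-scale gains $\mathbf g_t=(g_{t,1},\dots,g_{t,n})$. The requesting user has a gain $g_{t,0}>0$, whose distribution depends only on its region. The request, including $g_{t,0}$, is independent of $\mathbf g_t$. Together they form the *state* of the stage. The states are defined for all $t\ge1$, are i.i.d., and are independent of the arrival times.

The space-time code of [1] is regarded as part of the channel. A receiver with gain $g$ observes $H$ and $\sqrt g\,HX$ plus unit-variance complex Gaussian noise. The small-scale fading $H$ has $\mathbb E|H|^2=1$ and is unknown to the BS. Fading and noise are independent over symbols and receivers. At power $P$, the capacity in nats per symbol is $\phi(gP)$, where

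$$\phi(x)=\mathbb E\ln(1+x|H|^2).$$

The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi'\le1$.

A symbol of power $P\le P_B$ costs $P+w$, where $w>0$. The least cost per nat at gain $g$ is

$$u(g)=\min_{0<P\le P_B}\frac{P+w}{\phi(gP)}\ \ge\ \frac1g. \tag{1}$$

It decreases continuously from $\infty$ to $0$. Let $u_i<\infty$ be the mean of $u(g_{t,0})$ for a user in region $i$, and put

$$h_i=\pi_iu_i/\nu,\qquad W_0=h_0\nu\mu=\pi_0\mu u_0.$$

Thus $h_i$ is the mean cost per stage of serving region $i$ directly, and $W_0$ is the total cost of the uncovered users. Both are measured per nat of one file.

## III. Problem Formulation over All Codes

In this section, we define the minimum cost and bound it from both sides by scheduling problems.

### A. Coding Problem Formulation

**Definition 1 (Scheme).** Each file is uniformly distributed with entropy $B$ nats. The *side information* of stage $t$ consists of the states and arrival times so far, and common randomness. In a *noncausal* scheme it also contains all future cache gains, but no future requests.

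In each stage the BS chooses a number of symbols based on the side information. The symbols are any function of the files and the side information, with power at most $P_B$ when averaged over the symbols and the file contents. Caches record all their observations. A user decodes from the side information, its own observations in its stage, and the record of its cache from earlier stages.

**Problem 1 (Minimum Transmission Cost).** The cost of a scheme is its expected total cost divided by $FB$. Find the infimum $W$ of the limiting cost over sequences of causal schemes with $B\to\infty$ and a vanishing expected number of decoding errors. The same infimum over noncausal schemes is denoted by $W^{\rm nc}\le W$.

**Remark 1 (Reactive Multicast).** The per-file problem of [1] separates over segments, and one segment corresponds to $F=\nu=1$. In that problem the BS transmits only when a cache cannot serve the request. For $\nu=F$, this restriction does not change $W$. Indeed, keeping a fraction $\delta$ of each file out of the caches makes every request trigger a transmission, at an extra cost that vanishes with $\delta$.

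### B. Bounds on the Minimum Cost

Suppose that stage $s$ uses $N_s$ symbols per nat at power $P_s$. The information accumulated by cache $i$, in units of one file, is

$$x_{t,i}=\sum_{s\le t}N_s\,\phi(g_{s,i}P_s). \tag{2}$$

**Definition 2 (Relaxed Schedule).** A relaxed schedule of length $T'$ is a random sequence $(y_t,N_t,P_t)_{t\le T'}$ with $N_t\ge0$, $0\le P_t\le P_B$, $y_t\ge(P_t+w)N_t$, and

$$\mathbb E\,y_t\ \ge\ h_0+\sum_{i=1}^nh_i\,\mathbb E(1-x_{t-1,i})^+\qquad\text{for all }t\le T'. \tag{3}$$

It is causal if its $t$-th triple depends only on the first $t$ states and independent randomness. Let $R(T')$ be the infimum of $\mathbb E\sum_ty_t$ over causal relaxed schedules, and $R^{\rm nc}(T')$ the infimum over all of them.

**Lemma 1 (Converse).** For every integer $T'\ge1$,

$$W\ \ge\ W_0+\Pr(S\ge T')\,\big(R(T')-h_0T'\big). \tag{4}$$

In particular, $W\ge W_0$ and $W\ge R(T)/2$. The same bounds relate $W^{\rm nc}$ to $R^{\rm nc}$.

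*Proof:* See Appendix A. ∎

For achievability, each file is coded separately. A *placement rule* chooses finitely many pairs $(N,P)$ in stage $t$, of total cost $v_t=\sum(P+w)N$, without using the arrival times. In addition, a user who is uncovered, or whose cache has $x_{t-1,i}<1$, is sent the whole file at cost $u(g_{t,0})$. All these transmissions contribute to (2). We call cache $i$ *full* once $x_{t,i}\ge1$, and call a request at a cache that is not full a *miss*.

**Lemma 2 (Achievability).** A placement rule achieves the cost

$$W_0+\sum_{t\ge1}\Pr(S\ge t)\Big[\mathbb E\,v_t+\sum_{i=1}^nh_i\Pr(x_{t-1,i}<1)\Big]. \tag{5}$$

Hence (5) bounds $W$ from above if the rule is causal, and bounds $W^{\rm nc}$ if it also uses future cache gains.

*Proof:* See Appendix B. ∎

## IV. Minimum Cost under Independent Shadowing

In this section, we solve Problem 1 within an additive constant and compare the answer with decode-or-discard.

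### A. The Iterated-Logarithm Law

Fix positive constants $b$, $\beta\le1$ and $\rho_{\min}\le\rho_{\max}$. We assume the following.

- **(A1)** $g_{t,i}=\rho_i\eta_{t,i}$ for $i\ge1$, where $\rho_i\in[\rho_{\min},\rho_{\max}]$. The $\eta_{t,i}\ge0$ are i.i.d., with $0<\mathbb E\eta^2<\infty$ and $\Pr(\eta<\sigma)\ge e^{-b/\sigma}$ for all $\sigma>0$.
- **(A2)** $n\ge2$, and $\pi_i\le1/(\beta n)$ for $i\ge1$. For every $\delta\in[1/\log_2n,1]$, the caches with $\rho_i\le(1+\delta)\rho_{\min}$ have total probability $\sum\pi_i\ge\beta\delta$.
- **(A3)** In every region, $u_i$ and the mean user gain are at most $1/\beta$.

These conditions hold, for example, for log-normal shadowing with caches and users spread evenly over an annulus, a fixed fraction or more of which is covered. By (1) and Jensen's inequality, (A3) gives $u_i\ge\beta$. Define

$$c^*=\min_{0<P\le P_B}\frac{P+w}{\mathbb E\,\phi(\rho_{\min}\eta P)},\qquad m=\min\{n,\ \mu,\ 1/\pi_0\},$$

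and let $P^*$ attain the minimum. In this section and its proofs, implied constants depend only on $w,P_B,b,\beta,\rho_{\min},\rho_{\max}$ and the distributions of $H$ and $\eta$. They do not depend on $n,\mu,\nu,F$ or $\pi_0$.

**Theorem 1 (Minimum Cost).** Under (A1)–(A3), both $W$ and $W^{\rm nc}$ equal

$$W_0+c^*\big(\log^*m-\log^*\nu\big)^++O(1).$$

*Proof:* See Appendix C. ∎

The iterated logarithm has a simple origin. After $s$ stages, a fraction of the caches that is roughly exponentially small in $s$ has been in a deep fade throughout. These caches know almost nothing, whatever code is used. They become expensive after roughly exponentially many stages, so a further copy must be sent before then. Conversely, one copy spread thinly over many stages fills all but an exponentially small fraction of the caches. The following rule uses this.

**Algorithm 1 (Tower Schedule).**

- **Step 1:** For $k=(\log^*\nu-2)^+,\dots,\max\{\log^*m,\log^*\nu\}$ in turn, run a round of $a_k^4$ stages. Spend $(1+1/a_k)c^*$ in the round, divided equally among its stages, at power $P^*$.
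- **Step 2:** If $m<n$, do no more placement. If $m=n$, fix $\eta_0>0$ with $\Pr(\eta\ge\eta_0)>0$. Send the whole file to each cache that is not full, in the next stage in which its shadowing is at least $\eta_0$.

**Remark 2 (Consequences).** Step 1 needs no instantaneous cache gains and no cache status. Knowledge of future cache gains and coding across the $F$ files together save only $O(1)$ per file. Proactive opportunities save $c^*\min\{\log^*\nu,\log^*m\}+O(1)$, and the excess cost is bounded once $\nu\ge\log_2m$. This is consistent with the saturation seen in the simulations of [1].

### B. Comparison with Decode-or-Discard

Let $F=\nu=1$. A decode-or-discard policy chooses $(N_t,P_t)$ causally. Cache $i$ can store the file only in a stage with $N_t\phi(g_{t,i}P_t)\ge1$, and otherwise keeps nothing. A user without a cached copy needs $N_t\phi(g_{t,0}P_t)\ge1$. This class contains every reactive policy of [1] for one segment, including the optimal one.

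**Proposition 1 (Cost of Discarding).** Under (A1)–(A3) with $F=\nu=1$, there is a constant $\kappa>0$ such that every decode-or-discard policy costs at least $W_0+\kappa\ln m-O(1)$.

*Proof:* See Appendix D. ∎

In a fully covered cell, $W_0=0$. There, even an exact solution of the dynamic program of [1] costs $\Omega(\log m/\log^*m)$ times the minimum.

## V. Low-Complexity Policy for Correlated Shadowing

In this section, (A1)–(A3) are dropped. The distribution of $\mathbf g_t$ and the values $h_i$ are arbitrary.

### A. Placement Policy

Let $\mathcal P$ be the set of powers $\min\{P_B,(2^k-1)w\}$ for $1\le k\le\lceil\log_2(1+P_B/w)\rceil$. Rounding a power up to $\mathcal P$ at most doubles $P+w$.

**Problem 2 (Placement with Known Gains).** Given $\mathbf g_1,\dots,\mathbf g_T$, choose $N_{j,P}\ge0$ to minimize

$$\sum_{j=1}^T\sum_{P\in\mathcal P}(P+w)N_{j,P}+\sum_{j=1}^T\sum_{i=1}^nh_i\Big(1-\sum_{j'<j}z_{j',i}\Big)^+, \tag{6}$$

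where $z_{j,i}=\sum_{P\in\mathcal P}N_{j,P}\,\phi(g_{j,i}P)$.

This is a linear program. We fix a deterministic rule for choosing among its optimal solutions.

**Algorithm 2 (Placement on Several Time Scales).** In stage $t$, do the following for each $k=0,\dots,\log^*T$ such that $j=\lceil t/(16a_k)\rceil\le T$.

- **Step 1:** Draw $T$ fresh independent gain vectors, and replace the $j$-th by the observed $\mathbf g_t$.
- **Step 2:** Solve Problem 2 for this sequence.
- **Step 3:** For each $P\in\mathcal P$, send $N_{j,P}/(4a_k)$ symbols per nat at power $P$.

The algorithm needs $T$, the $h_i$, values of $\phi$ and samples of the gains. In each stage it solves at most $1+\log^*T$ linear programs, of size polynomial in $n$, $T$ and $|\mathcal P|$.

**Theorem 2 (Competitive Ratio).** In every network of Section II, Algorithm 2 achieves a cost of at most $(24\log^*T+517)\,W^{\rm nc}$.

*Proof:* See Appendix E. ∎

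**Remark 3 (Overlapping Coverage).** If several caches cover a region, treat their combined record as that of one cache. Its capacity is still increasing and concave in the power. No other property of the cache links is used in Lemmas 1 and 2 or Theorem 2. These results therefore hold with $n$ equal to the number of regions.

**Remark 4 (Hardness without Accumulation).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time decode-or-discard policy is always within $o(\log T)$ of the best such policy. Take a set cover instance with $n$ elements, $M$ sets and optimum $k$. In each stage, give the members of a uniformly random set a gain with $u=1$, and give the other caches gain zero. Let all users have $u=1$, and put $F=1$, $\pi_i=1/n$, $\nu=M^2$ and $\mu=n^3$.

Transmitting at the first occurrence of each set of an optimal cover costs at most $k+1$. With high probability every region makes at least $n$ requests. In that case a run of cost $C<n$ fills every cache, and so exhibits a cover of size at most $C$. A policy with ratio $r$ thus gives a randomized $O(r)$-approximation for set cover. Approximating set cover within some logarithmic factor is NP-hard [15].

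### B. Tightness of the Ratio

Under (A1)–(A3), future gains are worth only an additive constant. With correlation they can be worth the full factor in Theorem 2.

**Theorem 3 (Price of Causality).** For arbitrarily large $T$, there is a network with $F=1$ in which

$$W\ \ge\ \frac{\log^*T}{200}\,W^{\rm nc}>0.$$

*Proof:* See Appendix F. ∎

The bound holds for all causal codes, whatever their complexity. In the construction, one early transmission can exactly complement several later ones, but a causal scheme cannot tell which early stage to use.

## VI. Conclusion

We have studied joint file placement and delivery over all channel codes. Under (A1)–(A3), the minimum cost is the cost of uncovered users plus an iterated-logarithmic number of cell-edge copies, up to an additive constant. Under arbitrary correlation across caches, the optimal worst-case ratio to the noncausal optimum is $\Theta(\log^*T)$, and a polynomial-time policy attains it. We leave open whether a polynomial-time policy can always come within a constant factor of the causal optimum $W$. Our converse also does not cover joint coding of files with different popularities or release times.

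## Appendix A: Proof of Lemma 1

Take a scheme. Write the number of symbols in stage $t$ as $FBN_t$ and their average power as $P_t$, and define $x_{t,i}$ by (2).

Fix the side information of stage $t$. Let $M_1,\dots,M_F$ be the files. Let $Z_i$ be the record of cache $i$ before stage $t$, with $Z_0$ empty, and put $I_{f,i}=I(M_f;Z_i)/B$. These numbers are determined by the side information of stage $t-1$. The files are independent, the channel is memoryless and $\phi$ is concave, so for $i\ge1$,

$$\sum_fI_{f,i}\le\frac1B\,I(M_1,\dots,M_F;Z_i)\le Fx_{t-1,i}. \tag{7}$$

Suppose that stage $t$ has a request for file $f$ from region $i$, with conditional error probability $\epsilon_t$. Given the transmitted symbols, the user's own observations are independent of the files and of $Z_i$. Fano's inequality therefore gives

$$1-\epsilon_t-1/B\le I_{f,i}+FN_t\,\phi(g_{t,0}P_t).$$

Define

$$y_t=(P_t+w)N_t+u(g_{t,0})(\epsilon_t+1/B)/F,$$

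omitting the last term when there is no request. By (1), $y_t\ge u(g_{t,0})(1-I_{f,i})^+/F$.

Now condition on all arrival times. The request of stage $t$ is independent of the earlier side information. Averaging over it gives

$$\mathbb E\,y_t\ge\sum_{i=0}^nh_i\,\mathbb E\Big[\frac1F\sum_f(1-I_{f,i})^+\Big].$$

By (7) and convexity, this implies (3) for every $t\le S$. The conditional mean of $\sum_ty_t$ is thus at least $h_0S$. When $S\ge T'$, it is at least $R(T')+h_0(S-T')$.

The expected sum of the terms added to the cost in $y_t$ tends to zero as $B\to\infty$. This follows by dominated convergence, because $0\le\epsilon_t\le1$, $\mathbb E\sum_t\epsilon_t\to0$ and $\mathbb E\sum_tu(g_{t,0})<\infty$. Averaging over the arrival times proves (4).

Finally, $R(T')\ge h_0T'$ by (3). A Poisson variable with integer mean has that mean as its median [16], so $\Pr(S\ge T)\ge1/2$. Since $W_0\ge h_0T$, both special cases follow. The noncausal proof is identical. ∎

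## Appendix B: Proof of Lemma 2

Fix $\delta\in(0,1/2)$. Use the common randomness to draw an infinite i.i.d. Gaussian codeword for each file, each value of that file and each transmission. For a transmission $(N,P)$, send the first $\lfloor BN/(1-2\delta)\rfloor$ symbols, scaled to variance $(1-\delta)P$. Send zeros instead if their empirical power exceeds $P$.

Fix the states, the arrival times and the random choices of the rule. The probability of any replacement by zeros tends to zero. Each user has access to finitely many parallel memoryless channels with $\sum N\phi(gP)\ge1$. Since $\phi((1-\delta)x)\ge(1-\delta)\phi(x)$, their total mutual information is at least $B(1-\delta)/(1-2\delta)-O(1)$. By the random coding theorem, the error probability tends to zero.

There are at most $S$ errors, so their expected number tends to zero by dominated convergence. The request of stage $t$ is independent of the values $x_{t-1,i}$, and $S$ is independent of the states and the rule. The cost is therefore at most $(1-2\delta)^{-1}$ times (5). Let $\delta\to0$. ∎

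## Appendix C: Proof of Theorem 1

### 1) Proof of Upper Bound

For independent $Z_j\ge0$ and $d\ge0$, the Chernoff method with $e^{-z}\le1-z+z^2/2$ gives

$$\Pr\Big(\sum Z_j\le\sum\mathbb EZ_j-d\Big)\le\exp\Big(-\frac{d^2}{2\sum\mathbb EZ_j^2}\Big). \tag{8}$$

We evaluate (5) for Algorithm 1. There are at most $(\log^*m-\log^*\nu)^++3$ rounds, and $\sum_k1/a_k<2$. Step 1 thus costs at most $c^*(\log^*m-\log^*\nu)^++5c^*$.

Let $Z=\phi(\rho_{\min}\eta P^*)$. In round $k$, a cache gains at least $(1+1/a_k)/\mathbb EZ$ times the average of $a_k^4$ independent copies of $Z$. If the gain is below 1, this average is below $(1-1/(2a_k))\mathbb EZ$. By (8), the cache is not full after the round with probability at most $e^{-\kappa_1a_k^2}$, where $\kappa_1=(\mathbb EZ)^2/(8\mathbb EZ^2)$.

We have $\sum_ih_i\le1/(\beta\nu)$. Since $x^4\le21\cdot2^x$ for $x\ge0$, the first round has at most $21\nu$ stages. The round after round $k$ has $16^{a_k}$ stages. Misses during Step 1 therefore cost at most

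$$\frac1\beta\Big(21+\sum_{k\ge0}16^{a_k}e^{-\kappa_1a_k^2}\Big)=O(1).$$

After Step 1, each cache is not full with probability at most $\epsilon=e^{-\kappa_1m^2}$. We show that the remaining cost is $O(m\epsilon)=O(1)$.

- If $m=n$, each such cache waits $O(1)$ stages on average. It is then filled at cost at most $u(\rho_{\min}\eta_0)$. The total is $O(n\epsilon)$.
- If $m=\mu<n$, the remaining misses cost at most $\epsilon\mu/\beta$.
- If $m=1/\pi_0<n$, consider the deliveries to uncovered users. By concavity, each gives cache $i$ at least $\min\{1,g_{t,i}/g_{t,0}\}$. By (A3), $g_{t,0}\le2/\beta$ with probability at least $1/2$. The stages thus supply i.i.d. increments in $[0,1]$ with mean $\Omega(\pi_0/\nu)$. By Wald's identity, the cache is full after $O(\nu/\pi_0)$ further stages on average. The misses cost $O(\epsilon/\pi_0)$.

### 2) Proof of Lower Bound

Since $W^{\rm nc}\ge W_0$, we may assume $m\ge3$. Put

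$$T_0=\lfloor m^{1/8}\rfloor,\qquad s_1=\lceil\nu\rceil,\qquad s_{\ell+1}=2^{s_\ell^2},$$

and let $L$ be the number of indices with $s_\ell\le T_0$. The numbers $q_\ell=4s_\ell^2$ satisfy $q_{\ell+1}\le2^{q_\ell}$ and $m\le s_{L+1}^8\le2^{q_{L+1}}$. Hence

$$L\ge\log^*m-\log^*\nu-O(1). \tag{9}$$

If $L=0$, there is nothing more to prove. Otherwise, take any relaxed schedule of length $T_0$, possibly noncausal. Let $C_\ell=\sum_{t\le s_\ell}y_t$ and $\gamma_\ell=\mathbb EC_\ell$. We claim that for $1\le\ell<L$,

$$\gamma_{\ell+1}\ge\min\big\{c^*\ell,\ \gamma_\ell+c^*-O(s_\ell^{-1/2})\big\}. \tag{10}$$

Write $s=s_\ell$, $s'=s_{\ell+1}$ and $\delta=s^{-1/2}$. Then $\ell\le2\sqrt s$, $\nu\le s$, $n\ge(s')^8$ and $\delta\ge1/\log_2n$. To prove (10), we may assume $\gamma_{\ell+1}\le c^*\ell$.

**Faded caches.** Let $\mathcal E$ be the set of caches with $\rho_i\le(1+\delta)\rho_{\min}$. By (A2), $\pi(\mathcal E)=\sum_{i\in\mathcal E}\pi_i\ge\beta\delta$. Call $i\in\mathcal E$ *faded* if $\eta_{t,i}<6b/s$ for all $t\le s$. By (A1), this has probability $\theta\ge e^{-s^2/6}\ge(s')^{-1/4}$. For $i\in\mathcal E$, define

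$$\omega_i=\frac{\pi_i\,\mathbf 1\{i\text{ is faded}\}}{\theta\,\pi(\mathcal E)}.$$

These weights are independent, and $\mathbb E\sum_i\omega_i=1$. Since $1/\delta\le(s')^{1/4}$,

$$\omega_i\le\frac{\pi_i\sqrt{s'}}{\beta}\le\zeta:=\frac{\sqrt{s'}}{\beta^2n}=O\big((s')^{-7}\big). \tag{11}$$

In particular, $\sum_i\mathbb E\omega_i^2\le\zeta$.

**No later stage favours the faded caches.** Let $\psi(g,P)=\phi(gP)/(P+w)$. For $s<t\le s'$, the weight $\omega_i$ is independent of $g_{t,i}$. By concavity and the definition of $c^*$, the sum $\sum_i\omega_i\psi(g_{t,i},P)$ has mean at most $(1+\delta)/c^*$ for every $P$. Let $D_t(P)$ be its deviation from its mean.

We have $D_t(0)=0$ and $|\partial\psi/\partial P|\le g/w$. The summands are independent, so

$$\mathbb E\sup_P|D_t(P)|\le\int_0^{P_B}\mathbb E|D_t'(P)|\,dP\le\frac{P_B\rho_{\max}}{w}\sqrt{\zeta\,\mathbb E\eta^2}.$$

Let $G$ be the event that $|\sum_i\omega_i-1|\le\delta$ and that $\sup_P|D_t(P)|\le\delta$ for all $t\in(s,s']$. The Chebyshev, Markov and union bounds give

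$$\Pr(G^c)\le\zeta/\delta^2+O(s'\sqrt\zeta/\delta)=O(\delta).$$

**The faded caches must be almost full by stage $s'$.** Sum (3) over $t\le s'$, and use that $x_{t,i}$ is nondecreasing in $t$. This gives $\sum_ih_i\mathbb E(1-x_{s',i})^+\le\gamma_{\ell+1}/s'$. Put $\Delta=\sum_i\omega_i(1-x_{s',i})^+$. By (11) and $\pi_i\le\nu h_i/\beta$,

$$\mathbb E\Delta\le\frac{\nu\,\gamma_{\ell+1}}{\beta^2\sqrt{s'}}=O(\delta).$$

**Combining the estimates.** Since $\phi(x)\le x$, a faded cache has $x_{s,i}\le6b\rho_{\max}C_\ell/s$. Multiply the inequality

$$1\le(1-x_{s',i})^++x_{s,i}+(x_{s',i}-x_{s,i})$$

by $\omega_i$ and sum over $i$. On $G$, we obtain

$$1-\delta\le\Delta+\frac{12b\rho_{\max}}{s}\,C_\ell+\Big(\frac{1+\delta}{c^*}+\delta\Big)(C_{\ell+1}-C_\ell).$$

All terms on the right are nonnegative, also outside $G$. The first two have mean $O(\delta)$, because $\gamma_\ell\le c^*\ell\le2c^*\sqrt s$. Taking expectations gives $\gamma_{\ell+1}-\gamma_\ell\ge c^*-O(\delta)$, which proves (10).

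Since $\sum_\ell s_\ell^{-1/2}=O(1)$, induction on (10) gives $R^{\rm nc}(T_0)\ge c^*L-O(1)$. Moreover, $h_0T_0\le1/\beta$, and Chebyshev's inequality gives $\Pr(S<T_0)\le4/m$. As $L\le m$, Lemma 1 yields $W^{\rm nc}\ge W_0+c^*L-O(1)$. Together with (9) and $W^{\rm nc}\ge W_0$, this completes the proof. ∎

## Appendix D: Proof of Proposition 1

Assume $m\ge3$ and put $T_0=\lfloor m^{1/4}\rfloor$. Condition on arrival times with $S\ge T_0$. Let $y_t$ be the cost of stage $t$. Let $r_t$ be the sum of $\pi_i$ over caches that lack the file after stage $t$, so $r_0\ge1/2$.

A cache with $\eta_{t,i}<1/(\rho_{\max}y_t)$ cannot decode in stage $t$. By (A1),

$$r_t\ge r_{t-1}e^{-b\rho_{\max}y_t}-\Delta_t,\qquad \Delta_t=\sup_\sigma\Big|\sum_i\pi_i\big(\mathbf 1\{\eta_{t,i}<\sigma\}-\Pr(\eta<\sigma)\big)\Big|.$$

The sum is over the caches that lack the file before stage $t$. This set is independent of the current shadowing. Symmetrize with random signs, order the caches by $\eta_{t,i}$, and apply Doob's $L^2$ inequality to the partial sums. This gives

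$$\mathbb E\Delta_t\le4\Big(\sum_{i\ge1}\pi_i^2\Big)^{1/2}\le\frac{4}{\sqrt{\beta n}}.$$

Let $\gamma=\mathbb E\sum_{t\le T_0}y_t$. By iteration and Jensen's inequality, $\mathbb Er_t\ge\frac12e^{-b\rho_{\max}\gamma}-4T_0/\sqrt{\beta n}$ for $t\le T_0$. Also, $\mathbb Ey_t\ge h_0+\beta\,\mathbb Er_{t-1}$. Summing over $t$ gives

$$\gamma\ge\tfrac12\beta T_0\,e^{-b\rho_{\max}\gamma}-4,$$

so $\gamma\ge(\ln T_0)/(1+b\rho_{\max})-O(1)$.

For any arrival times, every stage costs at least $h_0$ on average. Since $h_0T_0\le1/\beta$ and $\Pr(S\ge T_0)\ge1/2$, averaging as in (4) proves the claim. ∎

## Appendix E: Proof of Theorem 2

Solve Problem 2 for $T$ i.i.d. gain vectors, and let $V_1$ and $V_2$ be the means of the two terms of (6) at the optimum.

Rounding up the powers of any relaxed schedule gives a feasible point of Problem 2. Its first term is at most $2\sum_ty_t$. By (3), its second term has mean at most $\mathbb E\sum_ty_t$. Lemma 1 then gives

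$$V_1+V_2\le3R^{\rm nc}(T)\le6W^{\rm nc}. \tag{12}$$

**Placement cost.** Each sequence formed in Step 1 consists of $T$ i.i.d. gain vectors. For fixed $k$, each position $j$ is used in $16a_k$ stages with weight $1/(4a_k)$. The expected placement cost is thus at most $4V_1$ for each $k$.

**Miss cost.** Let $\tau_i$ be the least $j\le T$ such that

$$\sum_{j'\le j}\mathbb E\min\{1,z_{j',i}\}\ge\tfrac12, \tag{13}$$

and let $\tau_i=T$ if there is no such $j$. We have $(1-\sum z)^+\ge1-\sum\min\{1,z\}$. So each $j\le\tau_i$ contributes at least $h_i/2$ to $V_2$, and

$$\sum_{i\ge1}h_i\tau_i\le2V_2. \tag{14}$$

We show that the expected number of stages $t\le S$ with $x_{t-1,i}<1$ is at most $43\tau_i$. If (13) never holds, this follows from $\mathbb ES\le2T$.

Otherwise, fix $k$ and consider the first $16a_k\tau_i$ stages. The transmissions with index $k$ give cache $i$ at least $1/(4a_k)$ times a sum of variables $\min\{1,z_{j,i}\}$, one for each stage. These variables are independent, because each uses only its own observed gain vector and fresh samples. They lie in $[0,1]$, and by (13) their total mean is at least $8a_k$. By (8), their sum is below $4a_k$ with probability at most $e^{-a_k}$.

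Hence cache $i$ is not full after stage $16a_k\tau_i$ with probability at most $e^{-a_k}$. With $K=\log^*T$, the expected number of stages in question is at most

$$16\tau_i+\sum_{k<K}16a_{k+1}\tau_i\,e^{-a_k}+e^{-a_K}\,\mathbb ES\ \le\ 16\tau_i\Big(1+\sum_{k\ge0}(2/e)^{a_k}\Big)+2Te^{-T}\ \le\ 43\tau_i,$$

because the series is below $1.6$.

By (5) and (14), the total cost is at most $W_0+4(K+1)V_1+86V_2$. By (12) and $W_0\le W^{\rm nc}$, this is at most $(24K+517)W^{\rm nc}$. ∎

## Appendix F: Proof of Theorem 3

### 1) The Network

Fix an integer $L\ge5$. Let $s_1=1$ and $s_{\ell+1}=L^{5s_\ell}$. For $0\le r\le L$, put

$$Q=s_{L+1},\qquad A=Q^2,\qquad\theta_r=A^{L+r},\qquad t_r=Q\theta_r,$$

and let $T=t_L=Q^{4L+1}$. Note that $t_{r-1}=\theta_r/Q$. The numbers $q_\ell=10Ls_\ell$ satisfy $q_{\ell+1}\le2^{q_\ell}$ and $T\le2^{q_{L+1}}$. Therefore

$$\log^*T\le\log^*(10L)+L+1\le2L. \tag{15}$$

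The caches are the pairs $(r,U)$, where $r\in\{1,\dots,L\}$ is a group and $U\subseteq\{1,\dots,A\}$ is a set of labels. Let $\lambda$ be the distribution of a random set that contains each label independently with probability $1/L$. Set

$$h_{(r,U)}=\lambda(U)/\theta_r.$$

To realize these values, take $F=1$, $\pi_0=0$, $1/\nu=\sum_{r=1}^L1/\theta_r$, $\pi_i=\nu h_i$ and $\mu=T/\nu$. Give every user the gain with $u=1$.

The cache gains in a stage are drawn as follows. All gains not listed are zero.

- With probability $1/2$ the stage is *wide*, and has independent uniform labels $(z_1,\dots,z_L)$. Each cache $(r,U)$ with $z_r\in U$ has the gain with $u=L$.
- For each $r$, with probability $1/\theta_r$ the stage is *local to group $r$*, and has one uniform label $z$. Each cache $(r,U)$ with $z\notin U$ has the gain with $u=1$.
- With the remaining probability, all cache gains are zero.

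### 2) The Noncausal Cost

Let $z_r$ be the label of the first stage local to group $r$. Send the whole file in each of these $L$ stages, at total cost $L$. Send it also in the first wide stage with labels $(z_1,\dots,z_L)$, at cost $L$. Cache $(r,U)$ is filled by the wide stage if $z_r\in U$, and by the local stage otherwise.

The mean index of the local stage is $\theta_r$. That of the wide stage is $2A^L\le\theta_r$, because the local labels are independent of the stage types and the wide labels. The misses of each group thus cost at most 2. By Lemma 2, $W^{\rm nc}\le4L$. Also $W^{\rm nc}>0$, by Lemma 1 and (3) at $t=1$.

### 3) The Causal Cost

Take a causal relaxed schedule of length $T$, and write its expected cost as $cL^2$. We show that $c\ge1/12$.

A cache gains at most $y_t$ in a local stage, and at most $y_t/L$ in a wide stage. Put $X_t=y_t/L$ in wide stages and $X_t=0$ otherwise. Then $\mathbb E\sum_tX_t\le cL$. For each group $r$, define the following.

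- $X^{(r)}$ is the sum of $X_t$ over $t\in(t_{r-1},t_r]$.
- $Y^{(r)}$ is the sum of $y_t$ over the stages local to group $r$.
- $M^{(r)}=\sum_{t\le T}\sum_Uh_{(r,U)}\,\mathbb E(1-x_{t-1,(r,U)})^+$.

We have $\sum_r(LX^{(r)}+Y^{(r)})\le\sum_ty_t$, and (3) gives $\sum_rM^{(r)}\le cL^2$. Hence some group $r$ satisfies

$$\mathbb EX^{(r)}\le2c,\qquad\mathbb EY^{(r)}\le2cL,\qquad M^{(r)}\le2cL. \tag{16}$$

Fix this group. From now on, "local" means local to it.

Fix $\ell\in\{1,\dots,L\}$, and let $\mathcal Z$ be the set of labels of the local stages in $(t_{r-1},s_\ell\theta_r]$. Let $G$ be the event that $|\mathcal Z|\le4s_\ell$ and that no stage up to $t_{r-1}$ is local. By Markov's inequality,

$$\Pr(G)\ge\tfrac34-\tfrac1Q\ge\tfrac23.$$

Draw $U$ from $\lambda$ conditioned on $U\supseteq\mathcal Z$. On $G$, the condition has $\lambda$-probability at least $L^{-4s_\ell}$. Consider cache $(r,U)$ after stage $s_{\ell+1}\theta_r\le t_r$. On $G$, its information averaged over $U$ comes from four sources.

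1. Local stages up to $s_\ell\theta_r$ give nothing, because their labels lie in $U$.
2. Local stages in $(s_\ell\theta_r,s_{\ell+1}\theta_r]$ give at most their total cost, which we call $Y_\ell$.
3. Wide stages after $t_{r-1}$ give at most $X^{(r)}$.
4. Wide stages up to $t_{r-1}$ give at most $\sum_{t\le t_{r-1}}X_t\big(1/L+\mathbf 1\{z_{t,r}\in\mathcal Z\}\big)$, where $z_{t,r}$ is the $r$-th label of stage $t$.

By causality, $\mathcal Z$ is independent of the pairs $(X_t,z_{t,r})$ with $t\le t_{r-1}$. It contains any given label with probability at most $s_\ell/A\le1/L$. The fourth bound therefore has mean at most $2c$.

Let $\Delta$ be the average over $U$ of the deficit $(1-x_{t,(r,U)})^+$ at $t=s_{\ell+1}\theta_r$. Deficits do not increase with time, so

$$M^{(r)}\ge s_{\ell+1}\theta_r\cdot\frac{L^{-4s_\ell}}{\theta_r}\,\mathbb E[\Delta\mathbf 1_G]\ge L\,\mathbb E[\Delta\mathbf 1_G].$$

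By (16), $\mathbb E[\Delta\mathbf 1_G]\le2c$. The deficit and the information of a cache sum to at least 1. Taking expectations on $G$ gives

$$\tfrac23\le\mathbb EY_\ell+6c.$$

Sum this over $\ell=1,\dots,L$. Since $\sum_\ell\mathbb EY_\ell\le\mathbb EY^{(r)}\le2cL$, we obtain $2/3\le8c$, that is, $c\ge1/12$.

Thus $R(T)\ge L^2/12$, and Lemma 1 gives $W\ge L^2/24$. By (15),

$$W/W^{\rm nc}\ge L/96\ge(\log^*T)/192.\qquad∎$$
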